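# Random approximation of finite sums: small exponents and unequal weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum $\sum_{j=1}^m\sigma_jx_j$, with $x$ in the unit ball of $l_p^m$, is to be approximated by a random method that reads $n$ coordinates. Mathé found the optimal error for equal weights and $p\ge2$. For $1<p<2$ only its order was known. We compute it exactly when $n\ge2(m-1)/p'$, and with the sharp asymptotic constant when $p\le5/4$ and $n=o(m)$. The second result yields the exact optimal error of Monte Carlo integration in $L_p$, $1<p\le5/4$, for every $n$. For $p\ge2$ and arbitrary weights we determine the number of coordinates needed up to an additive constant below six.

## 1. Introduction

Let $S^m(x)=\sum_{j=1}^m x_j$, let $B_p^m$ be the unit ball of $l_p^m$, and let $1/p+1/p'=1$. Mathé [Mat92, Theorem 2 and Corollary 1] proved that the optimal error of linear Monte Carlo methods reading $n<m$ coordinates is

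$$\frac{m^{1/p'}}{1+\sqrt{n(m-1)/(m-n)}},\qquad 2\le p\le\infty .$$

Nonlinear methods do no better [Mat95]; see also [HL82] for $p=\infty$. The corresponding error for integration is $1/(1+\sqrt n)$. Two cases were left open in [Mat92]: exponents $1<p<2$, and unequal weights.

For $1<p<2$ linear methods are no longer optimal. Truncating large values gives the optimal order $(m/n)^{1/p'}$ when $n/m$ stays away from 1, and the survey [HN02, Theorem 4] records that only this order is known. We know of no later exact result. Section 2 gives exact solutions in this range. In particular it leads to the optimal integration error

$$E_n:=\left(\frac{\kappa^\kappa\,n^n}{(n+\kappa)^{n+\kappa}}\right)^{1/2},\qquad \kappa:=\frac2{p'}, \tag{1}$$

for $1<p\le5/4$ and all $n$. The lower bounds there are of a standard kind. The new part is the construction of methods that attain them.

Unequal weights have been studied in survey sampling [Ste89, Gab90]. The closest result is that of Aronow and Lopatto [AL26], who solve the case $p=\infty$ for unbiased nonadaptive methods with a given expected cardinality. Section 3 treats all methods and all $p\ge2$, up to an additive constant in the cardinality.

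The exact error is not obtained for every $p,m,n$. In particular, integration remains open for $5/4<p<2$ and $n\ge2$. Section 4 shows that some restriction on $p$ is needed in (1).

## 2. Optimal approximation of finite sums for $p<2$

A deterministic method reads coordinates of $x$ one after another. The next index, the decision to stop and the output may depend in any way on the values already read. A Monte Carlo method $u$ is a random choice of a deterministic method, with measurable output and number of readings at each $x$.

The *error* of $u$ for a functional $S$ on a set $B$ is $\sup_{x\in B}(\mathbf E|S(x)-u(x)|^2)^{1/2}$. Its *cardinality* is the supremum over $x\in B$ of the expected number of readings. We write $e_n(S,B)$ for the infimum of the error over all methods of cardinality at most $n$. The methods we construct are nonadaptive and obey their bound on the number of readings in every run.

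In this section $1<p\le2$ and

$$\theta:=\frac{\kappa}{n+\kappa},\qquad\text{so that}\qquad n\theta=\kappa(1-\theta),\quad E_n^2=\theta^\kappa(1-\theta)^n .$$

We start with the familiar bound from inputs whose support is likely to be missed; compare [DLLO16].

**Proposition 1.** *For integers $1\le k,n\le m$,*

$$e_n(S^m,B_p^m)^2\ge k^{\kappa}\binom{m-n}{k}\Big/\binom mk=k^\kappa\prod_{i=0}^{n-1}\Big(1-\frac k{m-i}\Big).$$

*Proof:* Let $x=\pm k^{-1/p}\chi_K$, with a fair sign and a uniformly chosen $k$-set $K$. Suppose that a deterministic method reads $N$ distinct coordinates of the zero vector. With probability $\binom{m-N}k/\binom mk$ the set $K$ misses them. The output then does not depend on the sign, so the mean squared error is at least $k^\kappa$. This probability is a convex nonincreasing sequence in $N$. Since $\mathbf EN\le n$, Jensen's inequality gives the claim. □

For large samples the case $k=1$ is already sharp.

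**Theorem 1.** *Let $1<p\le2$ and $1\le n<m$, with $n\ge 2(m-1)/p'$.*

1. $e_n(S^m,B_p^m)=\sqrt{(m-n)/m}$.
2. *An optimal method chooses an $n$-set $I$ uniformly and returns $\sum_{j\in I}\phi(x_j)$, where*
$$\phi(t)=\frac{t-(1-\omega)\operatorname{sgn}(t)|t|^p}{\omega},\qquad \omega=\frac n{m-1}.$$

*Proof:* We have $\kappa\le\omega\le1$. For $0\le t\le1$ the inequality of the means gives

$$\omega t^{p/2}+(1-\omega)t^p\ge t^{p(1-\omega/2)}\ge t.$$

Hence $0\le\phi(t)\le t^{p/2}$. Put $\alpha=n/m$, $\Phi=\sum_j\phi(x_j)$ and $H=\sum_j\operatorname{sgn}(x_j)|x_j|^p$. The variance of the method is

$$(1-\alpha)\,\omega\Big(\sum_j\phi(x_j)^2-\frac{\Phi^2}m\Big).$$

Its bias is $S^m(x)-\alpha\Phi=(1-\omega)H+\frac\omega m\Phi$. These two coefficients add up to $1-\alpha$, so the squared bias is at most $(1-\alpha)\big((1-\omega)H^2+\frac\omega m\Phi^2\big)$. The terms in $\Phi^2$ cancel, and the squared error is at most

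$$(1-\alpha)\Big((1-\omega)H^2+\omega\sum_j\phi(x_j)^2\Big)\le1-\alpha .$$

Proposition 1 with $k=1$ gives the lower bound. □

For small samples the best $k$ in Proposition 1 is about $\theta m$. An optimal method must then return the same value whether it meets the support once or several times. We achieve this with a product term.

For $y\in\mathbb R$ put

$$g(y)=\min\{1,\tfrac54|y|^p\},\qquad h(y)=y\,g(y)^{1/p'},\qquad \psi(y)=\frac{y-h(y)}\kappa ,$$

and let $g_\pm(y)=g(y)\chi_{\{\pm y>0\}}$. For $n\ge2$ define

$$T_n(y_1,\dots,y_n)=\sum_{i=1}^n\psi(y_i)+\prod_{i=1}^n\big(1-g_-(y_i)\big)-\prod_{i=1}^n\big(1-g_+(y_i)\big). \tag{2}$$

For $n=1$ let $T_1(y)=\operatorname{sgn}(y)\min\{|y|/\kappa,|y|^{p/2}\}$. The following is our main result.

**Theorem 2.** *Let $1\le n\le m/2$ and $1<p\le5/4$. If $n=1$, any $1<p\le2$ is allowed.*

1. $\sqrt{1-2n/m}\;m^{1/p'}E_n\le e_n(S^m,B_p^m)\le m^{1/p'}E_n$.
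2. *The upper bound is achieved by drawing $j_1,\dots,j_n$ independently and uniformly and returning*
$$(\theta m)^{1/p'}\,T_n\big((\theta m)^{1/p}x_{j_1},\dots,(\theta m)^{1/p}x_{j_n}\big).$$

The upper bound rests on the following inequality.

**Lemma 1.** *Let $p,n$ be as in Theorem 2, and let $Y,Y_1,\dots,Y_n$ be independent and identically distributed with $\mathbf E|Y|^p\le\theta$. Then*

$$R:=\mathbf E\,\big|\theta^{-1}\mathbf EY-T_n(Y_1,\dots,Y_n)\big|^2\le(1-\theta)^n .$$

*Proof:* First let $n=1$, and put $\mu=\mathbf EY/\theta$. The inequality $|y|\le\kappa|y|^{p/2}+(1-\kappa)|y|^p$ gives $|y-\kappa T_1(y)|\le(1-\kappa)|y|^p$. Hence $\mathbf ET_1=(1-\theta)\mu-(1-2\theta)b$ for some $|b|\le1$. As $\mathbf ET_1^2\le\theta\le\frac12$,

$$R\le(1-2\theta)(2\mu b-\mu^2)+\theta\le1-\theta .$$

Now let $n\ge2$, so that $\kappa\le2/5$. Put

$$a=\mathbf E\psi(Y),\quad b=\frac{\mathbf Eh(Y)}\theta,\quad s_\pm=\frac{\mathbf Eg_\pm(Y)}\theta,\quad s=s_++s_-\le\frac54,\quad r=s^{\kappa/2}.$$

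Since $T_n$ is odd, we may assume $b\ge0$. Let $\tau=(4/5)^{1/p}\in[0.8,\,0.84]$. Then $|h|\ge\tau g$, with equality on $[-\tau,\tau]$. Hölder's inequality gives $\mathbf E|h(Y)|\le\theta r$. Consequently $\delta:=r-b$ satisfies

$$\tfrac85s_-\le2\tau s_-\le\delta\le r. \tag{3}$$

On $[0,5/4]$ we use the functions

$$Q(t)=(1-\theta t)^n,\qquad c(t)=(1-\theta t)^{n-1},\qquad L(t)=1-(1-t)c(t).$$

From $n\theta\le\kappa$ and $(n-1)\theta/(1-\theta t)\le\kappa$ we obtain

$$|Q'|\le\kappa,\qquad c(t)\ge e^{-\kappa t}\ge0.6,\qquad 0\le L'(t)\le1+\kappa(1-t)_+ . \tag{4}$$

*Step 1: expansion of the error.* Let $Z$ be the difference of the two products in (2), and let $v_\pm=\mathbf E[g_\pm(1-g)]$. Here and below the argument $Y$ is omitted. Independence gives

$$\mathbf EZ=Q(s_-)-Q(s_+),\qquad \mathbf EZ^2=\sum_\pm(1-\theta s_\pm-v_\pm)^n-2Q(s),$$

$$\operatorname{Cov}(Z,\psi(Y_1))=\sum_\pm c(s_\pm)\mathbf E[g_\pm|\psi|]-a\theta\big(s_+c(s_+)-s_-c(s_-)\big).$$

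Since $\mathbf EY/\theta=b+(n+\kappa)a$, the error equals $b-Z+\kappa a-\sum_i(\psi(Y_i)-a)$. Put $\xi=b-L(s_+)+L(s_-)$. Using the identity $Q(t)-(1-\theta)tc(t)=1-L(t)$, we find

$$R=\mathbf E(b-Z)^2+n\mathbf E\psi^2+2n\sum_\pm c(s_\pm)\mathbf E[g_\pm|\psi|]+2\kappa a\xi-(n-\kappa^2)a^2. \tag{5}$$

The last two terms together are at most $\kappa^2\xi^2/(n-\kappa^2)\le\kappa\xi^2/4$.

*Step 2: the terms containing $\psi$.* Fix a sign and write $G=\theta s_\pm$, $c=c(s_\pm)$, $v=v_\pm$. We claim that

$$n\,\mathbf E\big[\chi_{\{\pm Y>0\}}(\psi^2+2cg|\psi|)\big]\le(1-G)^n-(1-G-v)^n. \tag{6}$$

We have $v^2\le G\,\mathbf E[g_\pm(1-g)^2]$ and $(n-1)G/(1-G)\le\kappa s_\pm\le\frac12$. By Taylor's formula the right side of (6) is therefore at least

$$nc\Big(v-\frac{(n-1)v^2}{2(1-G)}\Big)\ge\frac{nc}4\,\mathbf E[g_\pm(1-g)(3+g)].$$

We compare the integrands. Only $0<|y|<\tau$ matters, since $\psi$ vanishes elsewhere. There $|\psi|=\tau gw$, where $w=(g^{-1/p'}-1)/\kappa>0$. After division by $cg^2$, it suffices to show

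$$2\tau w+\tau^2w^2/c\le\tfrac34(1/g-1)+\tfrac14(1-g).$$

The left side is at most $1.7w+1.2w^2$. Since $p'\ge5$,

$$1/g=(1+2w/p')^{p'}\ge(1+2w/5)^5\ge1+2w+1.6w^2+0.64w^3.$$

So the right side is at least

$$1.5w+1.2w^2+w\Big(0.48w^2+\frac1{2(1+2w)}\Big).$$

The bracket is at least $0.2$, by its second term if $w\le3/4$ and by its first term otherwise. This proves (6). Inserting it into (5) gives

$$R\le b^2-2b\big(Q(s_-)-Q(s_+)\big)+Q(s_+)+Q(s_-)-2Q(s)+\tfrac\kappa4\xi^2. \tag{7}$$

*Step 3: reduction to one sign.* Put $P=1-Q(s)$ and $\xi_0=r-L(s)$. Convexity of $Q$ gives $Q(s_+)+Q(s_-)-2Q(s)\le P$. By (3) and (4),

$$Q(s_-)-Q(s_+)\ge P-2\kappa s_-\ge P-\delta/2 .$$

Also $\xi-\xi_0+\delta=L(s)-L(s_+)+L(s_-)$ lies in $[0,\frac{14}5s_-]\subset[0,2\delta]$. Hence $|\xi-\xi_0|\le\delta\le r$, and (7) implies

$$R\le J(s)-\delta\Big(r-2P-\frac{2|\xi_0|+r}{10}\Big),\qquad J(s):=r^2Q(s)+(1-r)^2P+\tfrac\kappa4\xi_0^2. \tag{8}$$

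Let $\rho=(1-r)/(1-s)$, extended continuously to $s=1$. Then

$$\xi_0=(1-s)(c(s)-\rho),\qquad 0\le\rho\le c(s). \tag{9}$$

Indeed, for $s<1$ we have $\rho\le1/(1+\sqrt s)\le1-s/2\le c(s)$, and for $s\ge1$ we have $\rho\le\kappa/2\le1/5$.

The bracket in (8) is nonnegative:

- If $s\le1$, then $0\le\xi_0\le r-s$ and $P\le0.4s$. The bracket is at least $0.7r-0.6s\ge0$.
- If $s\ge1$, then $r\ge1$ and $|\xi_0|\le\frac14$. By concavity, $P\le s(1-Q(1))\le\frac54(1-e^{-2/5})<\frac5{12}$. The bracket is at least $\frac9{10}-\frac56-\frac1{20}>0$.

Thus $R\le J(s)$.

*Step 4: $J$ is largest at $s=1$.* Regard $r,P,\rho,c$ as functions of $s$. We have $r'=\kappa r/(2s)$ and $(r^2Q)'=\kappa r^2c\,(1-s)/s$. For $s\ne0,1$, using (9) and $P\le\kappa s$, we get

$$\begin{aligned}\frac{J'(s)}{\kappa(1-s)}&=\frac{r^2c}s-\frac{\rho rP}s+(1-s)(1-\theta)\rho^2c+\frac12(c-\rho)(r'-L')\\ &\ge\frac{r^2c}s-\kappa\rho r-(s-1)_+\rho^2-\frac{cL'}2 .\end{aligned}$$

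If $s<1$, then $\rho\le r'$ by concavity, and $L'\le1+\kappa(1-s)\le s^{\kappa-1}=r^2/s$. The last line is then at least $\frac{r^2}{2s}(c-\kappa^2)>0$.

If $1<s\le\frac54$, then $r^2/s\ge\frac45$, $r\le\frac54$, $\rho\le\frac15$ and $L'\le1$. The last line is then at least $0.3c-0.11>0$.

Hence $R\le J(1)=(1-\theta)^n$. □

*Proof (of Theorem 2):* For the upper bound apply Lemma 1 to $Y=(\theta m)^{1/p}x_j$ with uniform $j$. Here $\mathbf E|Y|^p\le\theta$ and $S^m(x)=(\theta m)^{1/p'}\mathbf EY/\theta$.

For the lower bound put $M=m-n+1$ and $k=\lceil\theta M\rceil$. Proposition 1 and Bernoulli's inequality give

$$e_n^2\ge(\theta M)^\kappa\Big(1-\theta-\frac1M\Big)^n\ge m^\kappa E_n^2\,\frac Mm\Big(1-\frac{n+\kappa}M\Big)\ge m^\kappa E_n^2\Big(1-\frac{2n}m\Big).\qquad\square$$

## 3. Optimal approximation of weighted sums

Now let $2\le p\le\infty$ and $S_\sigma^m(x)=\sum_j\sigma_jx_j$, with all $\sigma_j>0$. A method is *linear* if it returns $\langle c,x\rangle$ for a random vector $c$ that does not depend on $x$.

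Given $\varepsilon>0$, define $\lambda>0$ and $t\in B_p^m$ as follows.

- For $p<\infty$, let $t_j>0$ solve $\sigma_j^2t_j+\varepsilon^2t_j^{p-1}=\lambda\sigma_j$, where $\lambda$ is chosen so that $\|t\|_p=1$.
- For $p=\infty$, let $\sum_j\sigma_j(\lambda-\sigma_j)_+=\varepsilon^2$ and $t_j=\min\{1,\lambda/\sigma_j\}$.

By monotonicity these equations have unique solutions. Put

$$\pi_j=\frac{\sigma_jt_j}\lambda\in(0,1],\qquad\rho_j=1-\pi_j,\qquad W=\sum_j\pi_j\rho_j^3,\qquad \nu=\sum_j\pi_j-2\sqrt W .$$

For example, $\pi_j=\sigma_j^2/(\sigma_j^2+\varepsilon^2)$ when $p=2$. The numbers $d_j=\sigma_j^2\rho_j/\pi_j$ equal $\varepsilon^2t_j^{p-2}$ for $p<\infty$ and $\sigma_j(\lambda-\sigma_j)_+$ for $p=\infty$. Hölder's inequality therefore gives

$$\max_{x\in B_p^m}\sum_jd_jx_j^2=\sum_jd_jt_j^2=\lambda^2\sum_j\pi_j\rho_j=\varepsilon^2. \tag{10}$$

**Theorem 3.** *For $S^m_\sigma$ on $B_p^m$, $2\le p\le\infty$, and every $\varepsilon>0$:*

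1. *Some linear method has error at most $\varepsilon$ and never reads more than $\nu+9/2$ coordinates.*
2. *Every Monte Carlo method with error at most $\varepsilon$ has cardinality at least $\nu-5/4$.*

For $p=\infty$ the first term $\sum\pi_j$ of $\nu$ is the optimal unbiased cardinality of [AL26]. The term $2\sqrt W$ measures what bias can save.

The upper bound needs two lemmas. The first uses the random walk of the cube method [DT04], with a particular choice of directions. All random vectors in these lemmas take finitely many values.

**Lemma 2.** *Let $G$ be positive semidefinite with unit diagonal, $z\in[0,1]^m$ and $v\in\mathbb R^m$. There is a random $\xi\in[0,1]^m$ with mean $z$ and at most $\sum z_j+2$ nonzero coordinates, such that $\langle v,\xi-z\rangle=0$ and*

$$\mathbf E\langle G(\xi-z),\xi-z\rangle\le\sum_jz_j(1-z_j)+\tfrac32 .$$

*Proof:* Put $H=G-\mathrm{Id}$ and start at $z$. Suppose the current point has $k\ge3$ coordinates in $(0,1)$. The vectors supported on these coordinates and orthogonal to $v$ and $(1,\dots,1)$ form a space of dimension at least $k-2$. Choose a unit vector $h$ in it that minimizes $\langle Hh,h\rangle$. Move in direction $h$ or $-h$ until a further coordinate reaches $0$ or $1$, with probabilities that preserve the mean.

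The final point $\xi$ has at most two fractional coordinates and coordinate sum $\sum z_j$, so only the inequality needs proof. The increments $\Delta_i$ are martingale differences, and $\mathbf E\|\xi-z\|_2^2\le\sum z_j(1-z_j)$. It therefore suffices to show $\mathbf E\sum_i\langle H\Delta_i,\Delta_i\rangle\le3/2$.

Steps with a nonpositive minimum can be discarded. Condition on the history before the first step with a positive minimum, and restrict $H$ to the coordinates that are then fractional. This matrix has trace zero and at most two negative eigenvalues, each at least $-1$. Its positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$, continued by zeros, thus have sum at most $2$.

From then on, a step with $k$ fractional coordinates has minimum at most $\mu_{k-2}$, by the Courant–Fischer theorem. The steps with $k\le l+2$ move at most $l+2$ coordinates within $[0,1]$, so their squared lengths have expected sum at most $(l+2)/4$. Summation by parts bounds the total by

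$$\sum_{l\ge1}(\mu_l-\mu_{l+1})\frac{l+2}4=\frac14\Big(2\mu_1+\sum_l\mu_l\Big)\le\frac32.\qquad\square$$

**Lemma 3.** *Let $a,v\in\mathbb R^m$, let $D=\operatorname{diag}(d_j)$ with all $d_j>0$, and put $N(D)=\sum_j a_j^2/(a_j^2+d_j)$. There is a random vector with mean $a$ and at most $N(D)+7/2$ nonzero coordinates whose covariance matrix $\Gamma$ satisfies $\Gamma\preceq D$ and $\Gamma v=0$.*

*Proof:* We may omit coordinates with $a_j=0$. Let $n=\lfloor N(D)+7/2\rfloor$, and choose $0<\eta<1$ with $N(\eta D)+7/2<n+1$. Let $\mathcal C$ be the set of covariance matrices $\Gamma$ with $\Gamma v=0$ of random vectors that have mean $a$ and at most $n$ nonzero coordinates. This set is convex.

We first show that each positive definite $\Sigma$ admits $\Gamma\in\mathcal C$ with $\operatorname{tr}\Sigma\Gamma\le\eta\operatorname{tr}\Sigma D$. Put $s_j=\Sigma_{jj}^{1/2}$ and $z_j=\min\{1,|a_j|s_j/\ell\}$. By continuity we can choose $\ell>0$ such that

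$$\ell^2\Big(\sum_jz_j(1-z_j)+\frac32\Big)=\eta\sum_jd_js_j^2 .$$

Apply Lemma 2 with $G_{jk}=\operatorname{sgn}(a_ja_k)\Sigma_{jk}/(s_js_k)$ and the vector $(v_ja_j/z_j)_j$, and put $c_j=a_j\xi_j/z_j$. Then $c_j-a_j=\ell\operatorname{sgn}(a_j)(\xi_j-z_j)/s_j$, where both sides vanish if $z_j=1$. This gives the trace bound. Moreover,

$$\frac{a_j^2}{a_j^2+\eta d_j}\ge2z_j-z_j^2\,\frac{a_j^2+\eta d_j}{a_j^2}\ge z_j+z_j(1-z_j)-\frac{\eta d_js_j^2}{\ell^2}.$$

Summing yields $\sum z_j+2\le N(\eta D)+7/2<n+1$. So the covariance of $c$ lies in $\mathcal C$.

Suppose that no $\Gamma\in\mathcal C$ satisfies $\Gamma\preceq D$. Separating $D$ from the sum of $\mathcal C$ and the positive semidefinite cone gives $0\ne\Sigma\succeq0$ with $\operatorname{tr}\Sigma\Gamma\ge\operatorname{tr}\Sigma D>0$ on $\mathcal C$. This contradicts the previous paragraph, applied to $\Sigma$ plus a small multiple of the identity. □

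*Proof (of Theorem 3):* *Upper bound.* Coordinates with $\pi_j=1$ are always read and added exactly, so we may assume that all $\pi_j<1$. Put $b_j=\sigma_j\rho_j^2/\sqrt W$. Then $\sum b_j^2/d_j=1$.

Take $c$ from Lemma 3 with $a=\sigma-b$ and $v=D^{-1}b$. The matrix $D^{-1/2}\Gamma D^{-1/2}\preceq\mathrm{Id}$ annihilates the unit vector $D^{-1/2}b$. Hence $\Gamma+bb^T\preceq D$, and by (10) the method $\langle c,x\rangle$ has error at most $\varepsilon$. With $\gamma_j=1-(1-\rho_j^2/\sqrt W)^2\le1$ we have

$$N(D)=\sum_j\frac{\pi_j(1-\gamma_j)}{1-\pi_j\gamma_j}\le\sum_j(\pi_j-\pi_j\rho_j\gamma_j)=\nu+\frac1W\sum_j\pi_j\rho_j^5\le\nu+1 .$$

*Lower bound.* As in [DLM90] we pass to a hardest rectangle, and use only inputs $x_j=t_jz_j$ with $z_j=\pm1$. After division by $\lambda$ the sum is $S=\sum\pi_jz_j$. We then argue as for the van Trees inequality [GL95], along a curve of product measures adapted to the weights.

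Let $\phi_j(s)$ solve $\phi_j'=1-\pi_j\cos\phi_j$ with $\phi_j(0)=0$. Under $\mathbf E_s$ let the $z_j$ be independent with means $\sin\phi_j(s)$. For all $s$ outside a discrete set, the variables $Y_j=(z_j-\sin\phi_j)/\cos\phi_j$ are defined and have mean $0$ and variance $1$. Differentiating the product measure gives

$$\frac{d}{ds}\mathbf E_sF=\sum_j\phi_j'\,\mathbf E_s[FY_j]$$

for every function $F$ of $z$.

Fix a deterministic method $u$, and let $I$ be the set of indices it reads. Put

$$F=S-u,\qquad B(s)=\mathbf E_sF,\qquad r_j=\mathbf P_s(j\notin I),\qquad U=\sum_{j\notin I}Y_j.$$

Given the values read, the other coordinates keep their product distribution. Therefore $\mathbf E_sU=\mathbf E_s[uU]=0$, $\mathbf E_s[Y_jU]=r_j$ and $\mathbf E_sU^2=\sum r_j$. Also $S-\mathbf E_sS=\sum(1-\phi_j')Y_j$. For the centered variable $V=U-\sum\phi_j'Y_j$ we obtain

$$\operatorname{Var}_sF\ge2\mathbf E_s[FV]-\mathbf E_sV^2=\sum_jr_j-\sum_j\phi_j'^2-2B'.$$

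Since $\sum r_j=m-\mathbf E_s|I|$, this says

$$\mathbf E_sF^2+\mathbf E_s|I|\ge B^2-2B'+\sum_j(1-\phi_j'^2). \tag{11}$$

Next we bound $\phi_j'$. If $\pi_j=1$, then $\phi_j=0$. Otherwise $y=1/\phi_j'\le1/\rho_j$ satisfies $y(0)=1/\rho_j$, $y'(0)=0$ and $y''=1-(1-\pi_j^2)y\ge-\pi_j$. For $s^2<8$ it follows that $0\le\phi_j'\le\rho_j/(1-\pi_j\rho_js^2/2)$. As $\pi_j\rho_j\le1/4$, we get

$$\sum_j\phi_j'^2\le\sum_j\rho_j^2+W\zeta(s)^2,\qquad\zeta(s)=\frac s{1-s^2/8}.$$

Let $\alpha=2+4\sqrt W$, and let $w$ be the probability density proportional to $(1-s^2/8)_+^\alpha$. Then $w'=-\alpha\zeta w/4$, and integration by parts gives

$$\int(B^2-2B')w\ge-\frac{\alpha^2}{16}\int\zeta^2w,\qquad\int\zeta^2w=\frac{2(2\alpha+1)}{\alpha(\alpha-1)}.$$

Moreover,

$$\Big(\frac{\alpha^2}{16}+W\Big)\frac{2(2\alpha+1)}{\alpha(\alpha-1)}=2\sqrt W+\frac34+\frac{\alpha+2}{4\alpha(\alpha-1)}\le2\sqrt W+\frac54 .$$

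Now average (11) over $w$ and over a Monte Carlo method of error at most $\varepsilon$ and cardinality $n$. The result is

$$\varepsilon^2/\lambda^2+n\ge\sum_j(1-\rho_j^2)-2\sqrt W-\frac54 .$$

By (10) and $1-\rho_j^2=\pi_j+\pi_j\rho_j$, this is $n\ge\nu-5/4$. □

**Corollary 1.** *Let $p\ge2$ and $n\in\mathbb N$. If some method of cardinality at most $n$ has error at most $\varepsilon>0$ for $S_\sigma^m$ on $B_p^m$, then so does a linear method that never reads more than $n+5$ coordinates.*

*Proof:* By Theorem 3, $\lfloor\nu+9/2\rfloor\le\lfloor n+23/4\rfloor=n+5$. □

## 4. Applications to Monte Carlo integration

Let $\operatorname{Int}(f)=\int_0^1f(t)\,dt$, and let $B_p(0,1)$ consist of the continuous functions on $[0,1]$ with $\|f\|_{L_p}\le1$. Methods now read function values. The two bounds of Theorem 2 meet in this setting.

**Theorem 4.** *Let $1<p\le5/4$ and $n\in\mathbb N$, or let $1<p\le2$ and $n=1$. With $\kappa=2/p'$,*

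$$e_n(\operatorname{Int},B_p(0,1))=\left(\frac{\kappa^\kappa\,n^n}{(n+\kappa)^{n+\kappa}}\right)^{1/2}.$$

*An optimal method is $\theta^{1/p'}T_n\big(\theta^{1/p}f(\xi_1),\dots,\theta^{1/p}f(\xi_n)\big)$, with independent uniformly distributed points $\xi_i$.*

*Proof:* The upper bound is Lemma 1 for $Y=\theta^{1/p}f(\xi_1)$.

For the lower bound we use the embedding of [Mat92, Section 3]. Let $0<\eta<1$. Choose continuous functions $0\le f_j\le1$ that vanish outside $(\frac{j-1}m,\frac jm)$ and have integral $(1-\eta)/m$. For $x\in B_p^m$ the function $m^{1/p}\sum x_jf_j$ lies in $B_p(0,1)$. Each of its values depends on at most one coordinate of $x$, and its integral is $(1-\eta)m^{-1/p'}S^m(x)$. Hence, by Theorem 2,

$$e_n(\operatorname{Int},B_p(0,1))\ge(1-\eta)\sqrt{1-2n/m}\;E_n .$$

Let $\eta\to0$ and $m\to\infty$. □

We close with some properties of this solution. The error is asymptotic to $(2/(ep'n))^{1/p'}$ as $n\to\infty$. The optimal method has bounded output, so it is nonlinear and biased. Adaption and varying cardinality bring no gain. Lemma 1 does not involve the domain, and the lower bound may be applied to functions of one coordinate, so the theorem also holds on $[0,1]^d$ for every $d$.

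Finally, for $1.69\le p\le2$ and large $n$, methods that always read at most $n$ values cannot approach the error (1). To see this, take the distribution of Proposition 1 with $k$ even and $k/m\to\theta$. With probability $\eta$, replace the common sign by a random pattern with $k/2$ signs of each kind. The distribution is permutation invariant, so we may assume that the first $n$ coordinates are read.

Measure the squared error in units of $k^\kappa$ and let $m\to\infty$. The outcome consisting of zeros contributes at least $(1-\eta)(1-\theta)^n$. Consider an outcome with $i\ge1$ nonzero values, all of one sign. It arises from the two types of input with probabilities

$$a=\tfrac12(1-\eta)\theta^i(1-\theta)^{n-i},\qquad b=\eta(\theta/2)^i(1-\theta)^{n-i},$$

and so it contributes at least $ab/(a+b)=b+O(\eta^2)$. The total is at least

$$(1-\theta)^n+\eta\big(2(1-\theta/2)^n-3(1-\theta)^n\big)+O(\eta^2).$$

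As $n\to\infty$ the coefficient of $\eta$ tends to $2e^{-\kappa/2}-3e^{-\kappa}$. This is positive when $1/p'>\log(3/2)$, and in particular for $p\ge1.69$. A small $\eta$ and the embedding above then give a lower bound strictly larger than $E_n$.
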